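# The flow of linear programs on the Grassmannian: invariant linearizing charts, attraction regions and a polynomial Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Central paths of linear programs induce a differential equation $M'=h(M)$ on the Grassmannian $G(n,m)$, $1\le m\le n-1$. Zhao proved that its paths converge, computed the spectrum at the stationary points and found the stable ones. We show that finitely many invariant open sets cover $G(n,m)$, and that each carries analytic coordinates in which the equation is exactly linear. With these coordinates we describe the attraction regions and their boundaries. All the regions have a boundary point in common, and the closures of the regions of two bases $B,B'$ meet in codimension $|B\setminus B'|$. We then prove, nonconstructively, that some polynomial $V$ satisfies $dV/dt\le-\|h(M)\|^2$ on all of $G(n,m)$. Nevertheless, for $2\le m\le n-2$ the equation is not a gradient flow in any Riemannian metric.

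**Keywords:** Linear programming, Grassmannian, Central path, Linearization, Attraction region, Lyapunov function.

**AMS subject classification:** 90C05, 37C15, 37B25, 14M15.

## 1 Introduction

A strictly feasible linear program with $n$ variables and $m$ independent equations has a projection matrix of rank $m$ attached to each point of its central path. Sonnevend, Stoer and Zhao [9] found that these matrices obey an equation in which the data of the program do not appear:

$$M'=h(M):=M[M\mathbf 1]+[M\mathbf 1]M-2M[M\mathbf 1]M. \tag{1.1}$$

Here $\mathbf 1$ is the all-ones vector and $[x]$ is the diagonal matrix with diagonal $x$.

Zhao [13] studied (1.1) as a flow on the Grassmannian $G(n,m)$. His main result has three parts. Every path converges to a stationary point (Theorem 3.4 there). The Jacobian at a stationary point is diagonalizable with eigenvalues in $\{-1,0,1\}$ (Theorem 4.8). The stable points are the $\binom nm$ coordinate projections (Theorem 5.4). The boundaries of their attraction regions were left undetermined, and Zhao asked whether every two regions touch.

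Our first aim is to replace the infinitesimal description by an exact one. We cover $G(n,m)$ by finitely many analytic charts, each a union of complete paths, in which (1.1) reads
$$z'=0,\qquad y'=-y,\qquad u'=u$$
(Theorem 3.4). The spectrum is resonant, so knowing it does not by itself give a smooth linearization, even locally. The charts recover Zhao's three statements and parametrize all points flowing into or out of any stationary point.

Next we turn to the boundaries. One point lies on the boundaries of all $\binom nm$ regions, and we find the dimension of every pairwise intersection (Theorem 4.4). Moreover, the backward limit of a nonconstant path lies in strictly more closed regions than its forward limit (Theorem 4.5).

This last fact leads to a stronger form of the convergence theorem. There is a polynomial, depending only on $n$ and $m$, that decreases along every path at rate at least $\|h\|^2$ (Theorem 5.2). It follows that the projected Euler scheme with a small enough constant step converges to a stationary point from every start. For $2\le m\le n-2$, however, the flow has no potential in any metric (Theorem 5.4).

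The closest earlier work is [13], its journal version [15] and the sequel [14], which continues the study of the partition by optimal bases. Of the last two we have consulted only the abstracts. We therefore make no priority claim for the descriptions of paths, stable and unstable sets and boundaries in terms of LP data that we need along the way. Absil [1] gave other representations of (1.1), including a double bracket form. That form resembles Brockett's equation [4], which is a gradient flow, and Theorem 5.4 shows where the resemblance ends.

Several ideas in the proofs are borrowed. The charts combine the fact that central paths end at analytic centers, see [2], with the device of dividing the vanishing variables by the path parameter, used in analyticity proofs such as [10]. Coordinates that straighten the interior trajectories of one fixed program are due to Bayer and Lagarias [3]. The use of Hahn–Banach separation to find functions monotone along a flow goes back to Sullivan [11]; see also [6, 8].

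Section 2 fixes notation and recalls what we use. Section 3 constructs the charts, Section 4 treats the attraction regions, and Section 5 treats Lyapunov functions. Section 6 lists some open questions.

## 2 Relating tableaux to projection matrices

Throughout, $1\le m\le n-1$, and $G=G(n,m)$ is the compact manifold of symmetric $n\times n$ matrices of rank $m$ with $M^2=M$. We write $\varphi_t$ for the flow of (1.1), $\Sigma$ for its set of stationary points, and $\|\cdot\|$ for the Frobenius norm. Products $x\circ s$ and inverses $x^{-1}$ of vectors are taken entrywise.

An instance $(A,b,c)$, with $A\in R^{m\times n}$ of rank $m$, has the primal affine space $\{x:Ax=b\}$ and the dual affine space $c+\operatorname{range}A^T$. Their nonnegative points are the *feasible* $x$ and $s$. A feasible pair is optimal exactly when $x\circ s=0$. The instance is *strictly feasible* if both spaces contain positive points. The following facts are known.

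**Theorem 2.1**

*(i) A strictly feasible instance has, for each real $t$, a unique positive feasible pair with $x(t)\circ s(t)=e^{-t}\mathbf 1$. The strictly feasible instances form an open set, on which the **center** $(x(0),s(0))$ is analytic in the data.*

*(ii) The orthogonal projection onto the row space of $A[x(t)]$ solves (1.1).*

*(iii) A strictly feasible instance has an optimal pair with $x+s>0$.*

*(iv) For every subspace $L\subseteq R^n$ there are nonnegative $v\in L$ and $w\in L^\perp$ with $v+w>0$.*

Part (i) is the existence theorem for the central path together with the implicit function theorem. Part (ii) is from [9]; see [13, Theorem 2.6]. Parts (iii) and (iv) are from [7] and [12].

We call the projection in (ii) at $t=0$ the *matrix of the instance*. Every $M\in G$ is the matrix of an instance with affine spaces
$$\mathcal X(M)=\mathbf 1+\ker M,\qquad \mathcal S(M)=\mathbf 1+\operatorname{range}M,$$
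because such an instance has center $(\mathbf 1,\mathbf 1)$.

The letter $B$ always denotes an $m$-subset of $\{1,\dots,n\}$, and $N$ its complement.

**Definition 2.2** *A **tableau** for $B$ is a triple $\tau=(T,b,c)\in R^{B\times N}\times R^B\times R^N$. It stands for the instance with constraint matrix $(I,T)$ and affine spaces*
$$x_B+Tx_N=b,\qquad s_N-T^Ts_B=c. \tag{2.1}$$
*If $\tau$ is strictly feasible, $\pi(\tau)\in G$ denotes its matrix.*

Let $U_B$ be the open set of $M\in G$ whose range is the row space of some $(I,T)$. The map $M\mapsto T$ is the usual affine chart of the Grassmannian. For $M\in U_B$, the tableau
$$\tau_M=(T,\ \mathbf 1+T\mathbf 1,\ \mathbf 1-T^T\mathbf 1) \tag{2.2}$$
has affine spaces $\mathcal X(M)$ and $\mathcal S(M)$, so $\pi(\tau_M)=M$.

For a positive vector $\alpha\in R^n$ and $t\in R$, the substitution $(x,s)\mapsto(\alpha^{-1}\circ x,\ e^t\alpha\circ s)$ turns $\tau$ into
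$$R_{\alpha,t}\,\tau=\big([\alpha_B]^{-1}T[\alpha_N],\ \ \alpha_B^{-1}\circ b,\ \ e^t\alpha_N\circ c\big). \tag{2.3}$$
This is a group action. It preserves strict feasibility and the supports of feasible points.

**Lemma 2.3** *Let $\tau$ be strictly feasible, with central path $(x(t),s(t))$. Then*

*(i) $\pi(R_{\alpha,t}\tau)=\varphi_t(\pi(\tau))$;*

*(ii) $\pi(\tau)\in U_B$ and $\tau_{\pi(\tau)}=R_{x(0),0}\,\tau$.*

**Proof.** The tableau $R_{\alpha,t}\tau$ has constraint matrix $[\alpha_B]^{-1}(I,T)[\alpha]$ and center $(\alpha^{-1}\circ x(t),\,e^t\alpha\circ s(t))$. Its matrix is thus the projection onto the row space of $(I,T)[x(t)]$, and Theorem 2.1(ii) gives (i).

For $\alpha=x(0)$ and $t=0$ the center is $(\mathbf 1,\mathbf 1)$, so the tableau has the form (2.2). The row space of its constraint matrix is the range of $\pi(\tau)$. This gives (ii). □

## 3 Linearizing charts

Fix $B$ and a partition $\{J,K\}$ of $\{1,\dots,n\}$, where $J$ or $K$ may be empty. We write $T_{JK}$ for the block of $T$ with rows in $B\cap J$ and columns in $N\cap K$, and similarly for the other blocks. Likewise $b_J=b_{B\cap J}$, $c_K=c_{N\cap K}$, and so on. To a tableau we attach the polyhedra
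$$\begin{aligned}
P&=\{x\in R^J:\ x\ge0,\ \ x_{B\cap J}+T_{JJ}\,x_{N\cap J}=b_J\},\\
D&=\{s\in R^K:\ s\ge0,\ \ s_{N\cap K}-T_{KK}^T\,s_{B\cap K}=c_K\}.
\end{aligned}$$

**Definition 3.1** *A tableau is **regular** if each of $P$ and $D$ is bounded and contains a positive vector. It is **normal** if*
$$b_J=\mathbf 1+T_{JJ}\mathbf 1,\quad T_{JJ}^T\mathbf 1=\mathbf 1,\quad c_K=\mathbf 1-T_{KK}^T\mathbf 1,\quad T_{KK}\mathbf 1=-\mathbf 1. \tag{3.1}$$
*Conditions on an empty index set are void.*

The normal tableaux form a possibly empty affine space. We describe its points by
$$z=(T_{JJ},T_{KK}),\qquad y=T_{JK},\qquad u=(T_{KJ},b_K,c_J).$$
Here $z$ is subject to the second and fourth equations of (3.1), while $y$ and $u$ are free. Put
$$\Omega_{B,J}=\{\text{strictly feasible normal tableaux}\},\qquad U_{B,J}=\{M\in U_B:\ \tau_M\text{ is regular}\}.$$
The first set is open in the space of normal tableaux.

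**Lemma 3.2** *The set $U_{B,J}$ is open, and $\pi:\Omega_{B,J}\to U_{B,J}$ is an analytic diffeomorphism. If $(z,y,u)\in\Omega_{B,J}$ and $t\in R$, then $(z,e^{-t}y,e^tu)\in\Omega_{B,J}$ and*
$$\varphi_t(\pi(z,y,u))=\pi(z,\ e^{-t}y,\ e^tu). \tag{3.2}$$
*Every normal tableau with $y=0$ or $u=0$ belongs to $\Omega_{B,J}$.*

**Proof.** The equations of $P$ and $D$ have full row rank, so positive solutions survive small perturbations. Boundedness means that the homogeneous equations have no solution in the unit simplex, and this survives as well. Hence regularity is an open condition and $U_{B,J}$ is open.

For a regular tableau, let $\xi$ and $\sigma$ be the analytic centers of $P$ and $D$, that is, the maximizers of the sum of the logarithms of the coordinates. The Hessians of these sums are negative definite, so $\xi$ and $\sigma$ are analytic in the tableau.

The first two equations of (3.1) say that $\mathbf 1\in P$ and that $\mathbf 1^Tx$ is constant on the solutions of the equations of $P$. This holds exactly when $P$ is bounded and has analytic center $\mathbf 1$. The last two equations say the same of $D$. Thus a tableau is normal if and only if it is regular with $\xi=\mathbf 1$ and $\sigma=\mathbf 1$.

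The map $R_{\alpha,0}$ preserves regularity and sends $(\xi,\sigma)$ to $(\alpha_J^{-1}\circ\xi,\ \alpha_K\circ\sigma)$. So exactly one $\alpha$ makes a given regular tableau normal, namely $\alpha_J=\xi$, $\alpha_K=\sigma^{-1}$. For $M\in U_{B,J}$ let $\psi(M)\in\Omega_{B,J}$ be this normalization of $\tau_M$.

Lemma 2.3(i) gives $\pi(\psi(M))=M$. For $\tau\in\Omega_{B,J}$, Lemma 2.3(ii) shows that $\tau_{\pi(\tau)}$ is regular with normalization $\tau$. Hence the analytic maps $\pi$ and $\psi$ are inverse to each other.

Now take $\alpha_J=\mathbf 1$ and $\alpha_K=e^{-t}\mathbf 1$ in (2.3). Then $R_{\alpha,t}$ fixes $T_{JJ},T_{KK},b_J,c_K$. It multiplies $T_{JK}$ by $e^{-t}$, and $T_{KJ},b_K,c_J$ by $e^t$. So it preserves $\Omega_{B,J}$, and (3.2) follows from Lemma 2.3(i).

Finally, (3.1) shows that $x=s=\mathbf 1$ is feasible for $(z,0,0)$. Since $\Omega_{B,J}$ is open and invariant under the scalings just used, it contains every $(z,y,0)$ and every $(z,0,u)$. □

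**Lemma 3.3** *Every $M\in G$ lies in some $U_{B,J}$ with coordinate $u=0$, and in some $U_{B,J}$ with coordinate $y=0$.*

**Proof.** Let $A$ be an $m\times n$ matrix whose row space is the range of $M$. Normalization preserves zero blocks, so it is enough to examine $\tau_M$.

Take an optimal pair $x\in\mathcal X(M)$, $s\in\mathcal S(M)$ with $x+s>0$, and let $J$ and $K$ be the supports of $x$ and $s$. Extend a maximal independent set of columns of $A_J$ to a basis $B$ of $A$. Then $T_{KJ}=0$.

Substituting $x$ and $s$ in (2.1) gives $b_K=0$, $c_J=0$, $x_J\in P$ and $s_K\in D$. By (2.2), the first two of these mean $T_{KK}\mathbf 1=-\mathbf 1$ and $T_{JJ}^T\mathbf 1=\mathbf 1$. The coordinate sum is therefore constant on $D$ and on $P$, and both are bounded. So $\tau_M$ is regular and $u=0$.

For the second assertion take nonnegative $v\in\operatorname{range}M$ and $w\in\ker M$ with $v+w>0$. They are orthogonal, so their supports $J$ and $K$ form a partition. Extend a maximal independent set of columns of $A_K$ to a basis $B$. Then $T_{JK}=0$, and (2.2) gives $\mathbf 1\in P$ and $\mathbf 1\in D$.

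From $v_N=T^Tv_B$ and $w_B=-Tw_N$ we obtain
$$v_{N\cap J}=T_{JJ}^Tv_{B\cap J},\qquad w_{B\cap K}=-T_{KK}w_{N\cap K}.$$
Hence $v_J^Tx$ is constant on $P$ and $w_K^Ts$ is constant on $D$. As $v_J$ and $w_K$ are positive, $P$ and $D$ are bounded. So $\tau_M$ is regular and $y=0$. □

The two lemmas give our first main result.

**Theorem 3.4** *The finitely many sets $U_{B,J}$ are open, are invariant for all real times, and cover $G(n,m)$. In the analytic coordinates $(z,y,u)$, equation (1.1) on the whole of $U_{B,J}$ is*
$$z'=0,\qquad y'=-y,\qquad u'=u.$$
*Furthermore:*

*(i) $\Sigma\cap U_{B,J}$ is given by $y=0$, $u=0$.*

*(ii) For every $M$ the limits $M^\pm=\lim_{t\to\pm\infty}\varphi_t(M)$ exist and lie in $\Sigma$, and $\|\varphi_t(M)-M^\pm\|=O(e^{-|t|})$ as $t\to\pm\infty$, with a constant depending on $M$.*

*(iii) For a stationary point $E=\pi(z,0,0)$,*
$$\{M:M^+=E\}=\{\pi(z,y,0):y\text{ arbitrary}\},\qquad \{M:M^-=E\}=\{\pi(z,0,u):u\text{ arbitrary}\}.$$

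**Proof.** The opening statements and (i) follow from Lemmas 3.2 and 3.3. For (ii), apply (3.2) in the two charts of Lemma 3.3 and use that $\pi$ is analytic near $(z,0,0)$.

For (iii), a path tending to $E$ in either direction enters the open set $U_{B,J}$. By invariance it lies there for all times, and (3.2) applies. □

**Remark 3.5** With $n_J=|J|$, $m_J=|B\cap J|$, and likewise for $K$,
$$\dim y=m_J(n_K-m_K),\qquad \dim u=m_K(n_J-m_J)+m_K+(n_J-m_J).$$
These are the multiplicities of the eigenvalues $-1$ and $1$ in [13, Theorem 4.8]. We have $\dim u=0$ only for $J=B$, and then $z$ is absent too. This recovers the list of stable points in [13, Theorem 5.4].

## 4 Attraction regions and their boundaries

Let $E_B$ be the projection onto the coordinates in $B$, and let $S_B=\{M:M^+=E_B\}$ be its attraction region.

**Theorem 4.1** *The region $S_B$ lies in $U_B$, where it is the open convex polyhedron*
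$$\mathbf 1+T\mathbf 1>0,\qquad \mathbf 1-T^T\mathbf 1>0 .$$
*The rational map*
$$y=[\mathbf 1+T\mathbf 1]^{-1}\,T\,[\mathbf 1-T^T\mathbf 1]^{-1}$$
*is an analytic diffeomorphism of $S_B$ onto $R^{B\times N}$ and transforms (1.1) into $y'=-y$. The union of the regions is dense in $G$.*

**Proof.** Take $J=B$. Then $z$ and $u$ are absent and $\pi(0)=E_B$, so $S_B=U_{B,B}$ by Theorem 3.4(iii). A tableau is regular exactly when $b>0$ and $c>0$, and then $\xi=b$ and $\sigma=c$. Formulas (2.2) and (2.3) give the inequalities and the expression for $y$.

By Lemma 3.3, a point outside all regions lies in the set $\{u=0\}$ of a chart with $J\ne B$. These finitely many submanifolds have positive codimension. □

The inequalities are the usual test for a nondegenerate optimal basis. They do not describe the whole closure $\bar S_B$, which in general leaves $U_B$.

**Definition 4.2** *A **$B$-pair** of an instance is a feasible pair with $x_N=0$ and $s_B=0$. The columns indexed by $B$ need not be independent. For $M\in G$ put $\mathcal B(M)=\{B:M\in\bar S_B\}$.*

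**Lemma 4.3** *$B\in\mathcal B(M)$ if and only if the affine spaces $\mathcal X(M),\mathcal S(M)$ have a $B$-pair. If $M=\pi(\tau)$ for a tableau $\tau$ with respect to any basis, this holds if and only if $\tau$ has a $B$-pair.*

**Proof.** For $x\in\mathcal X(M)$ and $s\in\mathcal S(M)$ we have $(x-\mathbf 1)^T(s-\mathbf 1)=0$. A $B$-pair therefore satisfies $\mathbf 1^T(x+s)=n$. By compactness, the set of $M$ having a $B$-pair is closed. It contains $S_B$ by Theorem 4.1, hence also $\bar S_B$.

Conversely, let $(x,s)$ be a $B$-pair and let the rows of $A$ be a basis of the range of $M$. The instance $(A,Ax,s)$ is strictly feasible and has matrix $M$. Choose $A^\varepsilon\to A$, as $\varepsilon\downarrow0$, with $A^\varepsilon_B$ nonsingular. Obtain $x^\varepsilon$ and $s^\varepsilon$ by adding $\varepsilon$ to the entries of $x_B$ and $s_N$.

By Theorem 2.1(i), the instance $(A^\varepsilon,A^\varepsilon x^\varepsilon,s^\varepsilon)$ is strictly feasible for small $\varepsilon$, and its matrix tends to $M$. Its tableau for $B$ has $b=x_B^\varepsilon>0$ and $c=s_N^\varepsilon>0$. By Lemma 2.3(ii) and Theorem 4.1, its matrix lies in $S_B$.

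The last assertion follows from Lemma 2.3(ii), since scaling preserves supports. □

The regions are open and disjoint, so for $B\ne B'$ the set $\bar S_B\cap\bar S_{B'}$ is their common boundary. It is semialgebraic, and dimension below is meant in that sense. The next theorem answers question (i) of [13, Section 6.1].

**Theorem 4.4** *(i) There is a point that lies on the boundaries of all $\binom nm$ attraction regions.*

*(ii) For all $B\neq B'$,*
$$\dim(\bar S_B\cap\bar S_{B'})=m(n-m)-|B\setminus B'| .$$

**Proof.** (i) Fix an $m$-subset $H$. Let $M$ be the projection whose kernel is the $(n-m)$-dimensional space
$$\{x:\ \mathbf 1^Tx=0,\ x\text{ is constant on }H\}.$$
Its range contains $\mathbf 1$, so $0\in\mathcal S(M)$. The space $\mathcal X(M)$ contains $n/m$ times the indicator vector of $H$. It also contains $n$ times the $i$-th unit vector for each $i\notin H$. Every $B$ equals $H$ or contains an index outside $H$, so there is a $B$-pair for every $B$.

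(ii) Put $g=m(n-m)$, $d=|B\setminus B'|\ge1$ and $F=\bar S_B\cap\bar S_{B'}$.

For the lower bound, match the rows $B\setminus B'$ with the columns $B'\setminus B$. Let $T^0$ have ones at the $d$ matched positions and zeros elsewhere. Consider the matrices $T$ near $T^0$ whose columns in $B'\setminus B$ each sum to $1$. They form a set of dimension $g-d$.

For such $T$, the tableau (2.2) has $b>0$ and $c\ge0$, and $c$ vanishes on $B'\setminus B$. So $x=(b,0)$ and $s=(0,c)$ form a $B$-pair, and $s$ vanishes on $B'$ as well. The columns $B'$ of $(I,T)$ are independent with a positive basic solution, because at $T^0$ they are independent and that solution has entries $1$ and $2$. Hence there is also a $B'$-pair, and $\dim F\ge g-d$.

For the upper bound, consider triples $(L,\ x+L^\perp,\ s+L)$ with $\dim L=m$. They form a semialgebraic set if we record the projection onto $L$ and the minimum-norm points of the two affine spaces. For $M\in F$ and $\alpha>0$ form the triple
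$$\big([\alpha]^{-1}\operatorname{range}M,\ \ [\alpha]\mathcal X(M),\ \ [\alpha]^{-1}\mathcal S(M)\big).$$
Its center is $(\alpha,\alpha^{-1})$, so it determines $\alpha$ and $M$. The set $\tilde F$ of these triples thus has dimension $\dim F+n$.

Each triple in $\tilde F$ has a $B$-pair $(x,s)$ and a $B'$-pair $(x',s')$, and it is determined by the tuple $(x,s,x',s',L)$. We have $x-x'\in L^\perp$ and $s-s'\in L$. Hence $x^Ts'+x'^Ts=0$, which gives $x\circ s'=x'\circ s=0$.

Of the four entries $x_i,s_i,x'_i,s'_i$, at most two are therefore nonzero. At most one is nonzero at each of the $2d$ indices in the symmetric difference of $B$ and $B'$. If $x=x'$, this vector is supported in $B\cap B'$. If $s=s'$, this vector vanishes on $B\cup B'$. We obtain the following upper bounds on dimensions.

| Case | $(x,s,x',s')$ | $L$, given the vectors | Total |
|---|---|---|---|
| $x=x',\ s=s'$ | $n-2d$ | $g$ | $g+n-2d$ |
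| $x\ne x',\ s=s'$ | $2m+(n-m-d)$ | $m(n-m-1)$ | $g+n-d$ |
| $x=x',\ s\ne s'$ | $(m-d)+2(n-m)$ | $(m-1)(n-m)$ | $g+n-d$ |
| $x\ne x',\ s\ne s'$ | $2n-2d$ | $(m-1)(n-m-1)$ | $g+n-2d+1$ |

Every total is at most $g+n-d$. A semialgebraic map does not increase dimension, so $\dim\tilde F\le g+n-d$ and $\dim F\le g-d$. □

We now compare the two ends of a path.

**Theorem 4.5** *If $M$ is not stationary, then*
$$\mathcal B(M^+)=\mathcal B(M)\subsetneq\mathcal B(M^-).$$

**Proof.** Each $\bar S_B$ is closed and invariant, so $\mathcal B(M)\subseteq\mathcal B(M^\pm)$.

Consider a normal tableau $(z,y,0)$. By (2.1), a vector $(x_J,0_K)$ is feasible exactly when $x_J\in P$, and $(0_J,s_K)$ is dual feasible exactly when $s_K\in D$. The choice $x_J=\mathbf 1$, $s_K=\mathbf 1$ is a strictly complementary pair. So the optimal pairs are precisely
$$x\in P\times\{0_K\},\qquad s\in\{0_J\}\times D. \tag{4.1}$$
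They do not depend on $y$. Lemmas 3.3 and 4.3 now give $\mathcal B(M^+)=\mathcal B(M)$.

Next use the other chart of Lemma 3.3, so that $M=\pi(z,0,u)$ and $M^-=\pi(z,0,0)$. Suppose that $\mathcal B(M^-)=\mathcal B(M)$. We show that $u=0$.

Let $\bar x$ be a vertex of $P$ and $\bar s$ a vertex of $D$. Vertices are basic solutions. So there is $B_1\subseteq J$ of size $|B\cap J|$ such that $\bar x$ is the only solution of the equations of $P$ supported in $B_1$. Likewise there is $B_2\subseteq K$ of size $|B\cap K|$ such that $\bar s$ is the only solution of the equations of $D$ vanishing on $B_2$.

By (4.1), the $m$-set $B'=B_1\cup B_2$ belongs to $\mathcal B(M^-)$. By assumption, the tableau $(z,0,u)$ then has a $B'$-pair $(x,s)$. Since $T_{JK}=0$, we have $x_J\in P$ and $s_K\in D$. Hence $x_J=\bar x$ and $s_K=\bar s$.

The sets $P$ and $D$ are polytopes, so we may take convex combinations. Every point of $P$ is thus the $J$-part of a primal optimal solution of $(z,0,u)$, and every point of $D$ is the $K$-part of a dual optimal solution. Both polytopes contain $\mathbf 1$, so complementary slackness forces $s_J=0$ and $x_K=0$ in all optimal solutions.

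Consequently $(x_J,0_K)$ is feasible for every $x_J\in P$. The rows $B\cap K$ of (2.1) give $T_{KJ}x_{N\cap J}=b_K$ for all $x_{N\cap J}$ near $\mathbf 1$. Hence $T_{KJ}=0$ and $b_K=0$. Dual feasibility of $(0_J,\mathbf 1_K)$ then gives $c_J=0$. So $u=0$ and $M$ is stationary, a contradiction. □

The set $\mathcal B(M)$ is never empty, by Theorem 4.1. So a sequence of nonconstant paths, each starting at the limit point of the one before, has at most $\binom nm-1$ members. In particular, it cannot return to its starting point.

## 5 Lyapunov functions

For a smooth function $f$ on $G$, let $\mathcal Lf=\frac{d}{dt}f\circ\varphi_t\big|_{t=0}$. Since $h$ is polynomial, $\mathcal L$ maps polynomials in the entries of $M$ to polynomials. Put
$$\rho=\|h\|^2,\qquad G^\circ=G\setminus\Sigma .$$
We look for a Lyapunov function in the linear space
$$\mathcal V=\{f_1-\mathcal L^2f_1+\rho f_2:\ f_1,f_2\in C^\infty(G)\}.$$
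The member of $\mathcal V$ given by $f_1,f_2$ agrees with $f_1$ on $\Sigma$. The space $\mathcal V$ contains every smooth function with compact support in $G^\circ$. It also contains $V_0=\mathcal L\rho-\mathcal L^3\rho$, which vanishes on $\Sigma$.

**Lemma 5.1** *There are constants $\gamma,\Gamma>0$ and an open neighborhood $W$ of $\Sigma$ with the following properties.*

*(i) $|\mathcal L\rho|\le\Gamma\rho$ on $G$. On $W$ we have $\mathcal L^2\rho\ge\gamma\rho$ and $\mathcal LV_0\le-\gamma\rho$.*

*(ii) If $V=f_1-\mathcal L^2f_1+\rho f_2$, then $|\mathcal LV|\le\Gamma\,(\|f_1\|_{C^5}+\|f_2\|_{C^1})\,\rho$ on $G$.*

*(iii) For $M\in G^\circ$, the number $a(M)=\int_{-\infty}^\infty\rho(\varphi_tM)\,dt$ is finite and at least $\gamma$.*

**Proof.** Work in a chart of Theorem 3.4 near a point of $\Sigma$, and let $r=|(y,u)|$. There
$$\mathcal L=-y\cdot\partial_y+u\cdot\partial_u .$$
A term of degree $i$ in $y$ and $j$ in $u$, with coefficients depending on $z$, is multiplied by $j-i$. Also, $\mathcal L$ does not lower the order to which a smooth function vanishes along $\Sigma$.

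The function $\rho$ is the squared Riemannian length of the vector $(0,-y,u)$. Hence
$$\rho=Q_{20}+Q_{11}+Q_{02}+O(r^3),$$
where $Q_{ij}$ has bidegree $(i,j)$ and the sum of the three terms is positive definite in $(y,u)$. Then $Q_{20}+Q_{02}$ is positive definite too, and
$$\mathcal L\rho=O(r^2),\qquad \mathcal L^2\rho=4(Q_{20}+Q_{02})+O(r^3),\qquad \mathcal LV_0=-12(Q_{20}+Q_{02})+O(r^3).$$
The set $\Sigma$ is compact, and $\rho$ has a positive lower bound outside any neighborhood of it. This proves (i). It also shows that $\rho$ is comparable on $G$ to the squared distance from $\Sigma$.

For (ii), write
$$\mathcal LV=(\mathcal L-\mathcal L^3)f_1+f_2\,\mathcal L\rho+\rho\,\mathcal Lf_2 .$$
The operator $\mathcal L-\mathcal L^3$ annihilates the terms of order $0$ and $1$ in $(y,u)$. So $(\mathcal L-\mathcal L^3)f_1$ vanishes on $\Sigma$ together with its differential. Its $C^2$ norm is at most a constant times $\|f_1\|_{C^5}$. Taylor's formula bounds the first term, and (i) bounds the second.

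In (iii), finiteness follows from Theorem 3.4(ii). The positive function $\rho(\varphi_tM)$ tends to $0$ at both ends, so it has a maximum at some $t_0$. There $\mathcal L^2\rho\le0$, so $\varphi_{t_0}M\notin W$. By (i),
$$\rho(\varphi_tM)\ge e^{-\Gamma|t-t_0|}\min_{G\setminus W}\rho .$$
Integrate, and decrease $\gamma$ if necessary. □

**Theorem 5.2** *For all $1\le m\le n-1$ there is a polynomial $V$ in the entries of $M$ such that every solution of (1.1) on $G(n,m)$ satisfies*
$$\frac{d}{dt}V(M(t))\le-\|h(M(t))\|^2 .$$

**Proof.** Let $C_b$ be the Banach space of bounded continuous functions on $G^\circ$, and let $C_c$ be the subspace of functions with compact support. By Lemma 5.1(ii),
$$\mathcal W=\{\mathcal LV/\rho:\ V\in\mathcal V\}$$
is a linear subspace of $C_b$. It suffices to show that $\mathcal W$ meets the open convex cone $\{w:\sup w<0\}$.

Indeed, suppose that $f_1,f_2$ give an element of this cone. Extend them smoothly to the space of symmetric matrices, and approximate them in $C^5$ by polynomials on a ball containing $G$. By Lemma 5.1(ii), close approximations still give an element of the cone. The resulting $V$ is a polynomial, and a positive multiple of it has the required property.

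Assume then that $\mathcal W$ misses the cone. By the Hahn–Banach theorem, some continuous linear functional $\ell$ on $C_b$ vanishes on $\mathcal W$ and is negative on the cone. So $\ell$ is a positive functional and $\ell(1)>0$.

By the Riesz theorem, $\ell$ is represented on $C_c$ by a Radon measure $\nu$ on $G^\circ$. For $0\le w\in C_b$, multiplying by cutoff functions that increase to $1$ gives $\int w\,d\nu\le\ell(w)$. Hence $\nu$ is finite, and
$$\ell_\infty(w)=\ell(w)-\int w\,d\nu$$
is a positive functional that vanishes on $C_c$.

The measure $\mu=\nu/\rho$ is invariant. To see this, let $f$ be smooth with compact support in $G^\circ$. Then $f\circ\varphi_t\in\mathcal V$, and so
$$\frac d{dt}\int f\circ\varphi_t\,d\mu=\ell\big(\mathcal L(f\circ\varphi_t)/\rho\big)=0 .$$

By Lemma 5.1(iii), $\lambda=\nu/a$ is a finite measure, and it is nonzero if $\nu$ is. Using the invariance of $\mu$ and of $a$, we find for $w\in C_b$ that
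$$\begin{aligned}
\int\!\!\int_{-\infty}^{\infty}(w\rho)(\varphi_tM)\,dt\,d\lambda(M)
&=\int_{-\infty}^{\infty}\!\int(w\rho)(\varphi_tM)\,\frac{\rho(M)}{a(M)}\,d\mu(M)\,dt\\
&=\int_{-\infty}^{\infty}\!\int(w\rho)(M)\,\frac{\rho(\varphi_{-t}M)}{a(M)}\,d\mu(M)\,dt=\int w\,d\nu .
\end{aligned}$$
Tonelli's theorem justifies this for $w\ge0$, and linearity gives the general case. Taking $w=\mathcal LV/\rho$ yields
$$0=\int\big(V(M^+)-V(M^-)\big)\,d\lambda(M)+\ell_\infty(\mathcal LV/\rho)\qquad\text{for all }V\in\mathcal V. \tag{5.1}$$

First put $V=V_0$. The integral is zero, because $V_0$ vanishes on $\Sigma$. Outside the compact set $G\setminus W\subset G^\circ$ we have $\mathcal LV_0/\rho\le-\gamma$. Hence
$$0=\ell_\infty(\mathcal LV_0/\rho)\le-\gamma\,\ell_\infty(1).$$
By positivity, $\ell_\infty=0$. Since $\ell(1)>0$, it follows that $\lambda\ne0$.

Now (5.1) says that $\int f_1(M^+)\,d\lambda=\int f_1(M^-)\,d\lambda$ for every smooth $f_1$. So the images of $\lambda$ under the Borel maps $M\mapsto M^+$ and $M\mapsto M^-$ coincide. The function $|\mathcal B(\cdot)|$ is bounded and Borel, being the sum of the indicators of the closed sets $\bar S_B$. Therefore
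$$\int\big(|\mathcal B(M^-)|-|\mathcal B(M^+)|\big)\,d\lambda(M)=0 .$$
By Theorem 4.5 the integrand is at least $1$ everywhere on $G^\circ$. This contradicts $\lambda\neq0$. □

Unlike the convergence of individual paths, the inequality in Theorem 5.2 can absorb discretization errors. Let $\Pi$ be the nearest-point map onto $G$, which is smooth near $G$.

**Corollary 5.3** *There is $\eta_0=\eta_0(n,m)>0$ such that, for every $0<\eta\le\eta_0$ and every $M_0\in G$, the iterates*
$$M_{k+1}=\Pi\big(M_k+\eta\,h(M_k)\big)$$
*converge to a stationary point.*

**Proof.** Write $\rho_k=\rho(M_k)$. Since $h(M_k)$ is tangent to $G$, Taylor's formula for $f\circ\Pi$ gives, for each fixed smooth $f$,
$$f(M_{k+1})=f(M_k)+\eta\,\mathcal Lf(M_k)+O(\eta^2\rho_k),$$
uniformly in $M_k$. For $f=V$ and small $\eta_0$ we get $V(M_{k+1})\le V(M_k)-\eta\rho_k/2$. Hence $\sum\rho_k<\infty$, and $M_k\in W$ for all large $k$.

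Now take $f=\mathcal L\rho$, and decrease $\eta_0$ if needed. Lemma 5.1(i) gives $f(M_k)\to0$, and $f(M_{k+1})-f(M_k)\ge\gamma\eta\rho_k/2$ for large $k$. So the tails $r_k=\sum_{j\ge k}\rho_j$ eventually satisfy
$$r_k\le\frac{2|f(M_k)|}{\gamma\eta}\le\frac{2\Gamma}{\gamma\eta}\,(r_k-r_{k+1}).$$
They therefore decay geometrically. The steps $\|M_{k+1}-M_k\|\le2\eta\sqrt{\rho_k}$ are then summable, and $\rho$ vanishes at the limit. □

The usual source of a function as in Theorem 5.2 is a potential. The next result shows that in general there is none.

**Theorem 5.4** *Let $2\le m\le n-2$. A function that decreases strictly along all nonconstant paths, and is continuous, is nonconstant on some connected component of $\Sigma$. Consequently $h$ is not the gradient of a $C^1$ function for any Riemannian metric on $G(n,m)$.*

**Proof.** With $q=M\mathbf 1$ we can write
$$h(M)=(I-M)[q]M+M[q](I-M). \tag{5.2}$$
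Thus $h(M)$ is the velocity of $M$ when the vectors of its range move by $v'=[q]v$. Also $h(I-M)=-h(M)$, so $M\mapsto I-M$ maps solutions to solutions and preserves the direction of time.

First let $n=4$ and $m=2$. The sets
$$\Sigma_1=\{E\oplus0:\ E\in G(3,2),\ E\mathbf 1=\mathbf 1\},\qquad \Sigma_2=\{1\oplus E:\ E\in G(3,1),\ E\mathbf 1=0\}$$
are smooth circles, each parametrized by the lines in the plane $\mathbf 1^\perp\subset R^3$. They lie in $\Sigma$, because $[q]$ commutes with $M$ on them.

Let $M_\theta$ be the projection onto the span of $v=(1,\theta,\theta,0)^T$ and $w=(0,1,-1,0)^T$. Then $q=\kappa v$ with $\kappa=(1+2\theta)/(1+2\theta^2)$, and
$$[q]w=\kappa\theta\,w,\qquad [q]v=\kappa v+\kappa\theta(\theta-1)\frac{\partial v}{\partial\theta}.$$
So the curve $M_\theta$ is invariant, with $\theta'=\kappa\theta(\theta-1)$. Its part $0<\theta<1$ is a path from $M_1\in\Sigma_1$ to $M_0\in\Sigma_2$.

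Let $Q$ be the permutation matrix exchanging coordinates $1$ and $4$. By (5.2), the map $M\mapsto Q(I-M)Q^T$ commutes with the flow. It exchanges $\Sigma_1$ and $\Sigma_2$, so there is also a nonconstant path from $\Sigma_2$ to $\Sigma_1$. For general $n$ and $m$, the embedding $M\mapsto M\oplus I_{m-2}\oplus0_{n-m-2}$ commutes with the flow and carries both circles and both paths into $G(n,m)$.

A continuous function that decreases strictly along both paths cannot be constant on each circle. If $h=-\operatorname{grad}f$, then $f$ decreases strictly along both paths, while $df=0$ on the circles. This is impossible. □

**Remark 5.5** There is no conflict with Theorem 4.5, since the second path leaves $\Sigma_2$ at a point different from the one where the first arrives. Both paths are chain recurrent, because arbitrarily small jumps allow travel along a circle of stationary points. The Lyapunov functions supplied by Conley's general theorem [5] are therefore constant on these paths, and that theorem does not yield Theorem 5.2.

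## 6 Remaining questions

### 6.1 An explicit Lyapunov function

The proof of Theorem 5.2 gives neither a formula for $V$ nor a bound on its degree. How fast must the degree grow with $n$? A related question is how close a sequence of consecutive paths can come to the bound $\binom nm-1$ obtained from Theorem 4.5.

### 6.2 Discretization

Corollary 5.3 gives no estimate of $\eta_0$. Nor does it assert that the iterates reach the same stationary point as the exact path. For computation one would want a step size, depending on the distance from $M_0$ to the boundary of its region, that guarantees the correct basis.

## References

[1] P.-A. Absil, "Numerical representations of a universal subspace flow for linear programs", Communications in Information and Systems 8 (2008) 71-84.

[2] I. Adler and R.D.C. Monteiro, "Limiting behavior of the affine scaling continuous trajectories for linear programming problems", Mathematical Programming 50 (1991) 29-51.

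[3] D.A. Bayer and J.C. Lagarias, "The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories", Transactions of the AMS 314 (1989) 527-581.

[4] R.W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems", Linear Algebra and its Applications 146 (1991) 79-91.

[5] C. Conley, *Isolated Invariant Sets and the Morse Index*, CBMS Regional Conference Series 38, AMS, 1978.

[6] M. Farber, T. Kappeler, J. Latschev and E. Zehnder, "Smooth Lyapunov 1-forms", arXiv:math/0304137.

[7] A.J. Goldman and A.W. Tucker, "Theory of linear programming", in *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 53-97.

[8] J. Latschev, "Relative structure cycles and the existence of smooth Lyapunov 1-forms for flows", arXiv:math/0402081.

[9] G. Sonnevend, J. Stoer and G. Zhao, "On the complexity of following the central path of linear programs by linear extrapolation II", Mathematical Programming 52 (1991) 527-553.

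[10] J. Stoer and M. Wechs, "On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems", Numerische Mathematik 81 (1999) 631-645.

[11] D. Sullivan, "Cycles for the dynamical study of foliated manifolds and complex manifolds", Inventiones Mathematicae 36 (1976) 225-255.

[12] A.W. Tucker, "Dual systems of homogeneous linear relations", in *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 3-18.

[13] G. Zhao, "Representing the space of linear programs as a Grassmannian", research report, National University of Singapore, 2006.

[14] G. Zhao, "Basis partition of the space of linear programs through a differential equation", research report, National University of Singapore, 2008.

[15] G. Zhao, "Representing the space of linear programs as the Grassmann manifold", Mathematical Programming 121 (2010) 353-386.
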